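# Growing Around Pacemakers: The Range of Stationary Avalanche Exponents in a Model of Neural Development

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homeostatic neurite growth has been proposed as a route to neuronal avalanches with size and duration exponents $3/2$ and $2$. We determine how far this conclusion extends when neurons differ in their spontaneous rates. We study stationary states of the model of Kalle Kossio *et al.*, with linear neurons, frozen symmetric couplings and a common saturation rate. Avalanche sizes are Borel distributed if and only if all spontaneous rates are equal. The attainable pairs of tail exponents form exactly the half-line $\alpha_T=2\alpha_s-1$, $\alpha_s\ge 3/2$, and every pair occurs in large networks of randomly placed neurons. If the spontaneously active neurons fill a regular set of dimension $0<D<2$, the exponents are $3/2+D/4$ and $2+D/2$. For periodic boundaries and weak spontaneous activity, these states are locally stable under the averaged growth dynamics.

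---

*Introduction.*—Neural activity often comes in avalanches whose sizes and durations are broadly distributed. The exponents first reported, $\alpha_s=3/2$ and $\alpha_T=2$, are those of a critical branching process [1,2]. Later experiments also found other values [3,4]. A proposed mechanism for avalanches should therefore be judged both by the exponents it produces and by those it excludes.

Building on earlier growth models [5,6], Kalle Kossio *et al.* [7] introduced a spiking network whose stationary avalanche statistics can be computed. Sizes follow the Borel distribution with branching parameter $\sigma=1-f_0/f_{\rm sat}$, where $f_0$ and $f_{\rm sat}$ are the spontaneous and saturation rates. The same branching parameter arises in the mean-field theory of Ref. [8]. The Supplemental Material of Ref. [7] states an extension, supported by a simulation: if only a subpopulation spikes spontaneously, the distributions remain the same, with $f_0$ replaced by its population average.

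Here we show that this extension fails, even for the exponents, and we find what replaces it. We call spontaneously active neurons *pacemakers*. Homeostasis gives a pacemaker less recurrent input than other neurons, and by symmetry less output. Each avalanche thus starts at one of the places where the network loses activity, and its fate depends on their arrangement.

The closest earlier results concern branching at an imposed absorbing boundary. Caldarelli, Tebaldi and Stella found the size exponent $7/4$ at the end of a chain [9]. Following Lalley and Zheng [10], Hou, Ren and Song obtained sharp survival asymptotics on a half-line, corresponding to duration exponent $5/2$ for finite offspring variance [11]. Our case $D=1$ has these exponents. Critical branching among random soft obstacles is treated in Ref. [12], and the link between heat loss and fractal dimension goes back to Refs. [13,14]. Continuously varying avalanche exponents are also known from Griffiths phases [15] and from input arriving during an avalanche [16]. Our contribution is a classification valid for all stationary networks of the model, with no scaling hypothesis, and a realization of every allowed pair by the couplings that the growth rule selects.

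*Neuron model.*—We use the neurons of Ref. [7] with individual spontaneous rates $0\le f_{0,i}<f_{\rm sat}$. Neuron $i\in\{1,\dots,N\}$ spikes with instantaneous rate $f_i$, where

$$\tau\dot f_i=f_{0,i}-f_i+\sum_jW_{ij}\sum_{\hat t_j}\delta(t-\hat t_j). \tag{1}$$

A spike of neuron $j$ thus has a Poisson number of offspring in neuron $i$, with mean $W_{ij}$ and independent exponential delays [17]. An avalanche consists of a spontaneous spike and all its descendants. Its size $S$ is the number of spikes. Its duration $T$ is the time between the first and the last spike, measured in units of $\tau$.

*Network growth.*—Neurites are disks of radii $R_i$ around the somas. The couplings are $W_{ij}=\tau gA_{ij}$, where $A_{ij}$ is the overlap area and $A_{ii}=0$. A radius grows at speed $K$ and shrinks by $K/f_{\rm sat}$ at each spike of its neuron. Put $h_i=f_{0,i}/f_{\rm sat}$ and $\Lambda=I-W$. The mean rates of a frozen subcritical network are $f_{\rm sat}\Lambda^{-1}h$, so the averaged growth dynamics are

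$$\dot R=K\,(\mathbf 1-\Lambda^{-1}h). \tag{2}$$

The stationarity condition is

$$\sum_jW_{ij}=1-h_i,\qquad\text{that is,}\qquad \Lambda\mathbf 1=h. \tag{3}$$

As in the analysis of Ref. [7], we study avalanches with the couplings frozen at their stationary values.

By a *stationary network* we mean any symmetric nonnegative $W$ that satisfies Eq. (3) and has a pacemaker in each connected component. It need not come from disks. We write $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and $\bar h=\langle h,\mathbf 1\rangle$. Products and functions of vectors are taken entrywise. Equation (3) gives

$$\langle u,\Lambda v\rangle=\langle h,uv\rangle+\frac1{2N}\sum_{i,j}W_{ij}(u_i-u_j)(v_i-v_j), \tag{4}$$

so $\Lambda$ is positive definite. Below, $c$ and $C$ are positive constants that may change from line to line and do not depend on $N$.

*Stationary state dynamics.*—Every avalanche can be embedded in a critical one. Let $\mathcal T$ be a Galton–Watson tree with Poisson(1) offspring and unit exponential delays. Give its root the label $i$ with probability $h_i/(N\bar h)$. A child of a vertex labeled $i$ receives label $j$ with probability $W_{ij}$ and is *dead* with probability $h_i$. Children of dead vertices are dead. By Poisson thinning, the live vertices form the avalanche. Given $\mathcal T$, each vertex at depth $n$ is alive with probability

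$$m_n=\langle h,W^n\mathbf 1\rangle/\bar h .$$

In particular, $E(S)=\sum_nm_n=\langle h,\Lambda^{-1}\mathbf 1\rangle/\bar h=1/\bar h$. The average spontaneous rate therefore fixes the mean size. It does not fix the distribution.

**Theorem 1.** *Let $S_B$ be Borel distributed with parameter $1-\bar h$. In every stationary network and for every $\lambda>0$,*
$$E(e^{-\lambda S})\ge E(e^{-\lambda S_B}),$$
*with equality if and only if all $h_i$ are equal. Hence $S$ is Borel distributed exactly when the spontaneous rates are uniform.*

*Proof.* Let $u_i=1-E_i(e^{-\lambda S})\in(0,1)$ for an avalanche started at $i$, and let $\psi(u)=-\ln(1-u)-u$. The branching property gives

$$\psi(u)+\Lambda u=\lambda\mathbf 1 .$$

The corresponding number $u_*$ for $\mathcal T$ satisfies $\psi(u_*)=\lambda$ and $u_i\le u_*$. So $y=\Lambda u$ has entries in $[0,\lambda)$. Its average is $\bar hU$, where $U=1-E(e^{-\lambda S})$.

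Define $\Phi(y)=y/\psi^{-1}(\lambda-y)$ on $[0,\lambda)$. The denominator is positive, concave and strictly decreasing, so $\Phi$ is strictly increasing and strictly convex. Jensen's inequality and Eq. (4) yield

$$\Phi(\bar hU)\le\langle\mathbf 1,\Phi(y)\rangle=\langle 1/u,\Lambda u\rangle\le\bar h .$$

The Borel value $U_B$ satisfies $\psi(U_B)+\bar hU_B=\lambda$, which says $\Phi(\bar hU_B)=\bar h$. Thus $U\le U_B$. Equality forces $y$, and hence $u$, to be constant. Then $y=hu$, so $h$ is constant. Conversely, constant $h$ gives every spike Poisson$(1-\bar h)$ offspring. The last claim follows because the mean determines the Borel parameter. ∎

The tails are controlled by the mean response

$$m(t)=\sum_{n\ge0}e^{-t}\frac{t^n}{n!}\,m_n=\frac{\langle h,v_t\rangle}{\bar h},\qquad v_t=e^{-t\Lambda}\mathbf 1 . \tag{5}$$

This is the mean spike train of an avalanche, filtered with $e^{-t}$. The matrix $e^{-t\Lambda}$ has nonnegative entries, and $\dot v_t=-e^{-t\Lambda}h$. Hence the entries of $v_t$ lie in $[0,1]$ and are nonincreasing in $t$.

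We first treat durations. Let $\xi$ be an independent unit exponential variable and put $x_i(t)=P_i(T+\xi>t)$. Then $P_i(T\le t)=e^{-(Wx)_i}$. Conditioning on $\xi$ gives

$$\dot x=-x+\mathbf 1-e^{-Wx},\qquad x(0)=\mathbf 1, \tag{6}$$

a vector form of the duration equation of Ref. [7]. The embedding shows $x_i\le x_*$, where $x_*$ solves the scalar equation with $W=1$. Since $x^2/3\le x-1+e^{-x}\le x^2/2$ on $[0,1]$, we have $2/(2+t)\le x_*(t)\le3/(3+t)$.

Equation (6) implies $\dot x\le-\Lambda x$, and therefore $x(2t)\le x_*(t)v_t$. For a lower bound, put $\kappa=(1-e^{-x_*})/x_*\le1$. Concavity gives $\mathbf 1-e^{-Wx}\ge\kappa Wx$, so $z=x/x_*$ obeys $\dot z\ge-\kappa\Lambda z$. By variation of constants, $z(t)\ge v_{t'}\ge v_t$, with $t'=\int_0^t\kappa$. Averaging over the starting neuron, we obtain

$$P(T+\xi>t)\ge\frac{2m(t)}{2+t},\qquad P(T+\xi>2t)\le\frac{3m(t)}{3+t}. \tag{7}$$

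Finite networks have cutoffs, so we define exponents along a sequence of networks with a scale $X\to\infty$. We write "$G(t)\asymp t^{-\beta}$ up to $X$" if $ct^{-\beta}\le G(t)\le Ct^{-\beta}$ for $1\le t\le cX$ in all sufficiently late members of the sequence. The size exponent is $\alpha_s$ if $P(S>s)\asymp s^{1-\alpha_s}$ up to some diverging scale. The duration exponent $\alpha_T$ is defined in the same way.

**Theorem 2.** *For any sequence of stationary networks, any $X\to\infty$ and any real $\beta$, the following are equivalent:*

*(i) $m(t)\asymp t^{-\beta}$ up to $X$;*

*(ii) $P(T>t)\asymp t^{-1-\beta}$ up to $X$;*

*(iii) $P(S>s)\asymp s^{-(1+\beta)/2}$ up to $X^2$.*

*Each of them forces $\beta\ge0$. Thus, if either exponent exists, so does the other, and*

$$\alpha_T=2\alpha_s-1,\qquad\alpha_s\ge3/2. \tag{8}$$

The proof is completed in Sec. I of the Supplemental Material.

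*Pacemaker geometry.*—We now return to disks and show that Eq. (8) is the only restriction. Divide the unit square into $L\times L$ cells, and measure distances between cells in the maximum norm, in cell units. A nonempty set $F$ of cells is *$D$-regular* if the ball of radius $r$ about any of its cells contains between $cr^D$ and $Cr^D$ cells of $F$, for $1\le r\le L$. A row of cells is $1$-regular. Section III gives examples for every $0<D<2$. "Pacemakers on $F$" means that $h_i=h_p$ for somas in $F$ and $h_i=0$ for all others.

**Theorem 3.** *Fix $g,\tau>0$ and $0<h_p<1$. Place $N$ somas independently and uniformly in the unit square, with free or periodic boundaries. There is a power of two $L\asymp N^{1/4}$ such that, almost surely for all large $N$, the following hold.*

*(a) For every nonzero $h\in[0,h_p]^N$, exactly one vector of radii satisfies Eq. (3).*

*(b) With pacemakers on a $D$-regular set, $0<D<2$,*

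$$P(S>s)\asymp s^{-1/2-D/4}\ \text{ up to }N,\qquad P(T>t)\asymp t^{-1-D/2}\ \text{ up to }\sqrt N. \tag{9}$$

*(c) For every fixed $\alpha\ge2$, pacemakers on a suitable union of columns give $\alpha_s=\alpha$.*

*(d) If the boundaries are periodic and $h_p$ is below an absolute constant, every state in (a) is locally asymptotically stable under Eq. (2).*

Sections II–IV contain the proof. The exponent in (b) has a simple interpretation. By time $t$, the pacemakers have drained the cells within distance $\sqrt t$ of $F$. There are about $|F|t^{1-D/2}$ such cells, and the rate of drainage per pacemaker cell is $m(t)\asymp t^{-D/2}$.

The effect is due to the arrangement of the pacemakers, not their number. Since $\mathbf 1-v_t=\int_0^te^{-s\Lambda}h\,ds$ and $W^nh\le\max_i(Wh)_i$ for $n\ge1$,

$$m(t)\ge1-h_p-t\max_i(Wh)_i. \tag{10}$$

Take the pacemakers of (b), for which $\bar h\asymp N^{(D-2)/4}$, and reassign them to uniformly chosen neurons. The expected number per cell is of order $N^{D/4}$. By Chernoff's bound, almost surely for large $N$, no cell receives more than twice its expected number. In the new stationary state, couplings reach a bounded number of cells and are at most $CL^2/N$ (Sec. II). Hence $Wh\le C\bar h$, and Eq. (10) gives $m(t)\asymp1$ up to $1/\bar h$. Shuffling therefore restores the exponents $3/2$ and $2$.

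This supplies the endpoint of Eq. (8). Part (b) supplies $3/2<\alpha_s<2$, and part (c) supplies the rest.

**Corollary.** *The exponent pairs of stationary networks are exactly those of Eq. (8). Each is attained with uniformly random somas and a single nonzero spontaneous rate.*

*Discussion and conclusion.*—The statistics derived in Ref. [7] for uniform rates are extremal. The Borel law uniquely minimizes the Laplace transform at a given mean spontaneous rate, and $3/2$ and $2$ are the smallest possible exponents. A low mean spontaneous rate and linear summation do not suffice to select them. For a row of pacemakers, averaging the rates predicts the size exponent $3/2$ with a cutoff of order $\sqrt N$. The true exponent is $7/4$, and the power law extends to sizes of order $N$. In the examples with $\alpha_s>2$, the scaling range diverges although $1-\bar h$ stays bounded away from $1$.

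These effects do not come from merging of avalanches. Lowering all spontaneous rates and $f_{\rm sat}$ by a common factor separates avalanches in time and leaves their law unchanged.

The results give two tests of the model. First, confining spontaneous activity to a line or a fractal should steepen both distributions according to Eq. (9), once growth has equilibrated. Second, the ratio $(\alpha_T-1)/(\alpha_s-1)$ must keep its mean-field value $2$ [18]. Ratios near $1.3$ [3], if they describe the tails of fully observed avalanches, cannot be produced by any soma placement or pattern of spontaneous rates.

Our estimates determine tails up to constant factors, and they use symmetric couplings and a common saturation rate. We have proved only local stability, under the conditions of Theorem 3(d). Convergence from initially isolated neurons, which Ref. [7] observed numerically, is not proved here.

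---

# Supplemental Material

## I. Equivalence of the three power laws

We use an elementary transfer rule. Let $G_1,G_2:[1,\infty)\to[0,1]$ be nonincreasing. Suppose that

$$G_1(Ct)\le CG_2(t)+Ce^{-t/C},$$

and that the same holds with the indices exchanged. Then one function obeys a power law up to $X$ if and only if the other obeys the same law. Indeed, the exponential term is negligible beyond a fixed $t_0$, and monotonicity covers $t\le t_0$.

Since $P(T>2t)\le P(T+\xi>2t)\le P(T>t)+e^{-t}$, Eq. (7) lets us apply the rule to $m(t)/t$ and $P(T>t)$. This proves (i)⇔(ii). Because $m\le1$, (i) forces $\beta\ge0$.

Markov's and Chernoff's inequalities for the Poisson weights in Eq. (5) give $m(n/2)\ge m_n/2$ and $m(2n)\le m_n+e^{-n/4}$. So (i) is also equivalent to

$$m_n\asymp n^{-\beta}\quad\text{up to }X. \tag{S1}$$

It remains to compare Eq. (S1) with (iii).

*The critical tree.* Let $Z_n$ be the generation sizes of $\mathcal T$. We have $E(Z_n)=1$, $E[Z_n(Z_n-1)]=n$ and $P(Z_n>0)\le C/n$ [2]. For integers $q\ge1$,

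$$E(Z_n^q)\le C_q(n+1)^{q-1}. \tag{S2}$$

To see this, put $w_j=E(e^{\theta Z_j})-1$, with $\theta$ chosen so that $w_0=1/(2n+2)$. Then $w_{j+1}=e^{w_j}-1\le w_j/(1-w_j)$ for $j<n$, so $w_n\le1/(n+2)$. Now use $E(Z_n^q)\le q!\,w_n/\theta^q$.

*Upper bound on sizes.* Let $S'$ count the live vertices of depth less than $2n$. Counting $q$-tuples by a deepest member and conditioning on $\mathcal T$ gives

$$E(S'^q)\le q\sum_{j<2n}m_j\,E\big[Z_j(Z_0+\dots+Z_j)^{q-1}\big]\le C_q\sum_{j<2n}(j+1)^{2q-2}m_j .$$

The second step uses Eq. (S2) with the inequalities of Hölder and Minkowski. A live vertex at depth $2n$ exists with probability at most $m_nP(Z_n>0)\le Cm_n/n$. As $m_j$ is nonincreasing, this term can be absorbed into the Markov bound for $S'$, giving

$$P(S>n^2)\le C_q\,n^{-2q}\sum_{j<2n}(j+1)^{2q-2}m_j. \tag{S3}$$

*Lower bound on sizes.* Let $Y=\sum_{n/2<j\le n}Z_j$. Then $E(Y)\ge n/2$, $E(Y^2)\le Cn^3$ and $P(Y>0)\le C/n$. For a small constant $c_0$ it follows that $E(Y;Y\ge c_0n^2)\ge n/4$. By Cauchy–Schwarz, $p=P(Y\ge c_0n^2)\ge c/n$.

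Call a vertex at depth $n$ good if its subtree in $\mathcal T$ satisfies $Y\ge c_0n^2$. The number of good vertices has mean $p$ and second moment $p+np^2$. One therefore exists with probability at least $p/(1+np)\ge c/n$.

On this event, choose a good vertex using $\mathcal T$ alone. Let $V$ be the live fraction of the descendants counted by its $Y$. Given $\mathcal T$, we have $E(V)\ge m_{2n}$ and $P(V>0)\le m_n$. Since $V\le1$, it exceeds $m_{2n}/(2m_n)$ with probability at least $m_{2n}/2$. Thus

$$P\Big(S>c\,n^2\,\frac{m_{2n}}{m_n}\Big)\ge c\,\frac{m_{2n}}n. \tag{S4}$$

*Conclusion.* Fix $q$ with $2q-1>\beta$. Equations (S3) and (S4) show that Eq. (S1) implies (iii).

Conversely, assume (iii). Equation (S3) with $m_j\le1$ gives $\beta\ge0$. Among the powers of two below a small constant times $X$, choose one that maximizes $j^\beta m_j$. If it is below a fixed constant, the maximum is bounded. Otherwise write it as $2n$. Maximality gives $m_{2n}/m_n\ge2^{-\beta}$, and then Eq. (S4) and (iii) give $m_{2n}\le Cn^{-\beta}$. In both cases, $m_j\le Cj^{-\beta}$ for $1\le j\le cX$.

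Now split the sum in Eq. (S3) at $j=\varepsilon n$, for $1/\varepsilon\le n\le cX$:

$$cn^{-1-\beta}\le C\varepsilon^{2q-1-\beta}n^{-1-\beta}+Cm_{\lceil\varepsilon n\rceil}/n .$$

For a small fixed $\varepsilon$ this gives the lower bound in Eq. (S1). Theorem 2 follows. ∎

## II. Existence, uniqueness and size of the stationary radii

By Chernoff's bound and the Borel–Cantelli lemma, the following holds almost surely for large $N$. Every dyadic square of side at least $N^{-1/3}$ contains its expected number of somas, up to a factor $1\pm N^{-1/9}$. We use only this property and the fact that the somas are distinct.

Put $\bar A=1/(\tau g)$, $R_0=(\bar A/N)^{1/4}$ and $k=NR_0^2=\bar A/R_0^2$. Equation (3) reads $\sum_jA_{ij}=(1-h_i)\bar A$. For periodic boundaries, disks are metric balls on the torus.

*Coverage.* Suppose that every total overlap $\sum_jA_{ij}$ is at most $\bar A$. We claim that no point $y$ lies in more than $Ck$ disks.

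At most $Ck$ somas are within distance $R_0$ of $y$. Any other disk covering $y$ contains an inner disk of radius $R_0$, centered at distance $R_0$ from $y$ in the direction of its soma. Divide the directions into six sectors of $60^\circ$. Two inner disks in one sector have centers at most $R_0$ apart, so they overlap in area at least $R_0^2$. A sector therefore accounts for at most $1+\bar A/R_0^2=1+k$ disks. This proves the claim.

*Radii.* If, in addition, neuron $i$ satisfies Eq. (3), then $(1-h_p)\bar A\le Ck\pi R_i^2$. Hence $R_i\ge c_1R_0$, where $c_1$ depends only on $h_p$. We define $L$ as the power of two with

$$c_1R_0/8<1/L\le c_1R_0/4 .$$

Each cell contains $(1+o(1))N/L^2\asymp k$ somas. A disk of radius at least $c_1R_0$ covers its own cell and the neighboring ones. If all radii are that large, every point of the square lies in at least $ck$ disks, so

$$\bar A\ge(ck-1)\tfrac\pi4\min(R_i,\tfrac12)^2 .$$

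For large $N$ we conclude that

$$c_1R_0\le R_i\le CR_0\quad\text{for all }i. \tag{S5}$$

*Existence.* The map

$$R_i\mapsto\min\Big\{\tfrac14,\ \max\Big\{0,\ R_i+(1-h_i)\bar A-\sum_jA_{ij}\Big\}\Big\}$$

has a fixed point in $[0,1/4]^N$ by Brouwer's theorem. No radius vanishes there, since its total overlap would be zero. So each total overlap is at most its target, with equality unless $R_i=1/4$. The coverage bound applies, and all radii are at least $c_1R_0$. Equation (S5) follows and excludes $R_i=1/4$.

*Uniqueness.* Let $R$ and $R'$ be stationary. Put $\Delta A=A(R')-A(R)$ and $\mathcal I=\{i:R_i'<R_i\}$. All row sums of the symmetric matrix $\Delta A$ vanish, so

$$\sum_{i,j\notin\mathcal I}\Delta A_{ij}=\sum_{i,j\in\mathcal I}\Delta A_{ij}.$$

The terms on the left are nonnegative and those on the right are nonpositive. Hence all of them vanish.

Two neurons of $\mathcal I$ in one cell would have $\Delta A_{ij}<0$. So at most one disk per cell shrinks and, by symmetry, at most one grows. Every cell is then covered by an unchanged disk. A growing disk would gain overlap with one of these, which makes a term on the left positive. Thus no disk grows and, by symmetry, none shrinks. This proves Theorem 3(a). ∎

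Equation (S5) has three consequences for the couplings. First, $W_{ij}\le C/k$. Second, $W_{ij}\ge c/k$ for somas in adjacent cells, so the network is connected. Third, $W_{ij}=0$ when the cells are more than a fixed distance $r_0\ge1$ apart.

## III. Mean response for localized pacemakers

Let the pacemakers lie on $F$, so that $\bar h\asymp|F|/L^2$. Let $d$ be the distance of a cell from $F$, and assign each neuron the value of its cell. Let $V(r,r')$ count the cells with $r\le d\le r'$. We use two conditions, with fixed $\eta,\beta>0$ and $M\ge2$, and a scale $\ell\to\infty$.

**(T)** For each $o\in F$ and $1\le r\le L$, there is a nonempty $F'\subset F$ within distance $r$ of $o$ such that any square of side $s\le r$ contains at most a fraction $C(s/r)^\eta$ of $F'$.

**(V)** $V(r,2r)\le C|F|r^{2-2\beta}$ for all $r\ge1$, and $V(r,Mr)\ge c|F|r^{2-2\beta}$ for $1\le r\le c\ell$.

**Lemma.** *Under (T) and (V), the stationary state of Sec. II has $m(t)\asymp t^{-\beta}$ up to $\ell^2$.*

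*Proof.* Write $\mathcal E(v)=\langle v,\Lambda v\rangle$ and $\|v\|^2=\langle v,v\rangle$.

*Step 1: absorption near $F$.* We show that for all $v$ and all $r\ge1$,

$$\|v\,1_{\{d\le r\}}\|^2\le Cr^2\,\mathcal E(v). \tag{S6}$$

The argument is the standard dyadic chaining proof of a Poincaré inequality. We may assume $r\le L$.

Let $w_x$ and $\mathrm{Var}_x$ be the mean and variance of $v$ over the neurons in cell $x$. For a set $Q$ of cells, put

$$\mathcal D_Q=\sum_{x\sim y\text{ in }Q}(w_x-w_y)^2+\sum_{x\in F\cap Q}w_x^2,$$

where $x\sim y$ denotes adjacency. The average of $(v_i-v_j)^2$ over $i\in x$ and $j\in y$ equals $(w_x-w_y)^2+\mathrm{Var}_x+\mathrm{Var}_y$. Equation (4) and the lower bound on the couplings thus give

$$\mathcal D_{\rm grid}+\sum_x\mathrm{Var}_x\le CL^2\mathcal E(v). \tag{S7}$$

On a rectangle $Q$ with sides of order $s$, the discrete Poincaré inequality gives $\sum_Q(w_x-w_Q)^2\le Cs^2\mathcal D_Q$, where $w_Q$ is the mean over $Q$. It follows that the mean over any subsquare of comparable size differs from $w_Q$ by at most $C\mathcal D_Q^{1/2}$.

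Take $o\in F$, let $Q$ be the ball of radius $2r$ about $o$, and choose $x$ uniformly from the set $F'$ of (T). For $2^j\le r$, let $\mu_j$ be the mean of $w$ over the dyadic square of side $2^j$ that contains $x$. These squares lie in $Q$. Those of a given size are disjoint, and each is chosen with probability at most $C(2^j/r)^\eta$. Therefore

$$E(\mu_0^2)\le\mathcal D_Q,\qquad E[(\mu_j-\mu_{j-1})^2]\le C(2^j/r)^\eta\,\mathcal D_Q .$$

The last $\mu_j$ differs from $w_Q$ by at most $C\mathcal D_Q^{1/2}$. Summing the $L^2$ norms gives $|w_Q|\le C\mathcal D_Q^{1/2}$, and hence $\sum_Qw_x^2\le Cr^2\mathcal D_Q$.

Let $o$ run through a maximal $r$-separated subset of $F$. The balls $Q$ cover $\{d\le r\}$ with bounded multiplicity. Summing over them and using Eq. (S7) proves Eq. (S6).

*Step 2: test functions.* Let $r\ge4r_0$. Define $\phi$ to be $0$ for $d\le r$ and $1$ for $d\ge2r$. Define $\chi$ to be $1$ for $r\le d\le Mr$ and $0$ for $d\le r/2$ or $d\ge2Mr$. Interpolate linearly in $d$.

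Both functions vanish on $F$. Across a connection they change by at most $C/r$, and they change only where $r/4\le d\le(2M+1)r$. The rows of $W$ sum to at most one. So Eq. (4) and (V) give

$$\mathcal E(\phi)+\mathcal E(\chi)\le C\bar hr^{-2\beta},\qquad\|\chi\|^2\ge c\bar hr^{2-2\beta}, \tag{S8}$$

where the second bound requires $r\le c\ell$.

*Step 3: upper bound.* Symmetry and Eq. (3) imply $\langle v_s,\Lambda v_t\rangle=\bar h\,m(s+t)$. The vector $\Lambda v_{3t}=e^{-3t\Lambda}h$ is nonnegative, and $v_t\le\phi+v_t1_{\{d\le2r\}}$. Cauchy–Schwarz and Eq. (S6) therefore give

$$\bar h\,m(4t)=\langle v_t,\Lambda v_{3t}\rangle\le\sqrt{\mathcal E(\phi)\,\mathcal E(v_{3t})}+Cr^2\sqrt{\mathcal E(v_t)\,\mathcal E(\Lambda v_{3t})}.$$

Here $\mathcal E(v_t)=\bar h\,m(2t)$ and $\mathcal E(v_{3t})\le\bar h\,m(4t)$. The spectral theorem and $\lambda^2e^{-2t\lambda}\le t^{-2}$ give $\mathcal E(\Lambda v_{3t})\le t^{-2}\bar h\,m(4t)$. Consequently

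$$\sqrt{m(4t)}\le Cr^{-\beta}+C\,\frac{r^2}t\sqrt{m(2t)}.$$

Choose $r^2/t$ to be a small constant. Then $H(t)=\sqrt{t^\beta m(t)}$ satisfies $H(4t)\le C+H(2t)/2$ for all $t$ beyond a fixed value. Since $m\le1$, iteration gives

$$m(t)\le Ct^{-\beta}\qquad(t\ge1). \tag{S9}$$

*Step 4: lower bound.* Let $4r_0\le r\le c\ell$, $t_1=\varepsilon r^2$ and $t_2=r^2/\varepsilon$. For a small fixed $\varepsilon$, Eq. (S8) gives

$$\langle\chi,v_{t_1}\rangle\ge\langle\chi,e^{-t_1\Lambda}\chi\rangle\ge\|\chi\|^2-t_1\mathcal E(\chi)\ge\tfrac12\|\chi\|^2 .$$

Equations (S6), (S8) and (S9) give

$$\langle\chi,v_{t_2}\rangle\le Cr\|\chi\|\sqrt{\bar h\,m(2t_2)}\le C\varepsilon^{\beta/2}\|\chi\|^2\le\tfrac14\|\chi\|^2 .$$

Since $v_{t_1}\ge v_{t_2}$ entrywise and $\chi\le1$,

$$\tfrac14\|\chi\|^2\le\langle\mathbf 1,v_{t_1}-v_{t_2}\rangle=\bar h\int_{t_1}^{t_2}m(t)\,dt\le\bar h\,t_2\,m(t_1).$$

Thus $m(\varepsilon r^2)\ge cr^{-2\beta}$. Monotonicity extends the bound down to $t=1$. ∎

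*Regular sets.* Let $F$ be $D$-regular, with $0<D<2$. Condition (T) holds with $\eta=D$ if $F'$ consists of all cells of $F$ within distance $r$ of $o$.

For $1\le r\le L$, a maximal $r$-separated subset of $F$ has of order $|F|r^{-D}$ elements. Hence $V(0,r)\asymp|F|r^{2-D}$. This gives the upper bound in (V) with $\beta=D/2$. For a large fixed $M$, the inequality $V(r,Mr)\ge V(0,Mr)-V(0,r)$ gives the lower bound with $\ell=L$. The Lemma and Theorem 2, with $X=L^2\asymp\sqrt N$, prove Theorem 3(b).

Such sets exist for every $D$ in this range. Let $F_1$ consist of the integers in $[0,L)$ whose $j$th binary digit vanishes whenever $\lfloor(j+1)D/2\rfloor=\lfloor jD/2\rfloor$. Each dyadic square of side $2^j$ that meets $F=F_1\times F_1$ contains exactly $4^{\lfloor jD/2\rfloor}$ of its cells. So $F$ is $D$-regular.

*Unions of columns.* Given $\alpha\ge2$, put $\beta=2\alpha-3$ and $\gamma=2\beta-1\ge1$. A block of type $j$ consists of one pacemaker column followed by $2^j$ columns without pacemakers. Concatenate $\lceil2^{\gamma(n-j)}\rceil$ blocks of each type $j=0,\dots,n$, with $n$ as large as fits into $L$ columns. Repeat this pattern and truncate it at the edge of the grid. Put $\ell=2^n$, which diverges with $N$.

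Vertical segments give (T) with $\eta=1$. For (V), note that there are $|F|/L$ blocks. A cell with $d\ge r$ lies in a block with $2^j\ge r$. Such blocks form a fraction at most $Cr^{-\gamma}$ of all blocks, and each has at most $Cr$ columns with $r\le d\le2r$. For $r\le\ell/8$, the complete blocks with $4r\le2^j<8r$ form a fraction at least $cr^{-\gamma}$, and each has at least $r/2$ such columns. Since $1-\gamma=2-2\beta$, (V) holds with $M=2$. The Lemma and Theorem 2 prove Theorem 3(c). ∎

For $\alpha>2$ we have $\gamma>1$. The mean block width is then bounded, so $\bar h\asymp1$, as stated in the Discussion.

## IV. Stability under the averaged growth dynamics

Assume periodic boundaries. Write $R_i=R_1(1+z_i)$ with $R_1=R_0/\sqrt\pi$, and let $d_{ij}$ be the soma distances in units of $R_1$. Let $a(r,r',d)$ be the overlap of two planar disks with radii $r,r'$ at distance $d$. For $\|z\|_\infty\le1/2$ and large $N$,

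$$W_{ij}=\frac{a(1+z_i,1+z_j,d_{ij})}{\pi k}\qquad(i\ne j).$$

We seek a zero of $\rho(z)=W\mathbf 1-\mathbf 1+h$ and denote the Jacobian of $\rho$ by $J(z)$. All constants in this section are absolute.

*Equal radii.* The counting property of Sec. II holds on a scale $N^{-1/3}=o(R_1)$. Sums over somas therefore approach the corresponding integrals, uniformly in $i$. Since $\int_{\mathbb R^2}a(r,r',|x|)\,dx=\pi^2r^2r'^2$, we obtain

$$\|\rho(0)\|_\infty\le h_p+o(1).$$

Moreover $J(0)=\Delta+B$, where $B_{ij}=2\arccos(d_{ij}/2)/(\pi k)$ for $0<d_{ij}<2$ and $B_{ij}=0$ otherwise. The diagonal matrix $\Delta$ holds the row sums of $B$, which tend to $2$ uniformly.

Let $P=\Delta^{-1}B$. We have $P_{ij}\ge c/k$ for $0<d_{ij}\le1$. Summing over intermediate somas within distance $1/2$ of $i$ gives $(P^2)_{ij}\ge c/k$ for $d_{ij}\le1/2$. Hence $\sum_j\min\{P_{ij},(P^2)_{ij}\}\ge c_2>0$.

The matrix $G=(I-P)/2$ therefore satisfies $\|G\|_\infty\le1$ and $\|G^2\|_\infty\le1-c_2/2$. The Neumann series for $I+P=2(I-G)$ gives

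$$\|J(0)^{-1}\|_\infty\le C_0 .$$

The matrix $J(0)$ is symmetric and diagonally dominant with positive diagonal, so it is positive semidefinite. By the last bound, its eigenvalues are at least $1/C_0$.

*Nearby radii.* The derivatives of $a$ with respect to the radii are arc lengths. They are bounded, vanish for $d>3$, and are continuous for $d>0$. Pairs with $d_{ij}<\zeta$ contribute at most $C\zeta^2+o(1)$ to any row or column sum of $J$. Choose $\zeta$ small, and use uniform continuity on $d\ge\zeta$. We obtain $\varepsilon>0$ such that, for large $N$ and $\|z\|_\infty\le\varepsilon$,

$$\|J(z)-J(0)\|\le\frac1{2C_0}. \tag{S10}$$

This holds in the maximum row-sum and column-sum norms, and hence also in the spectral norm.

The map $z\mapsto z-J(0)^{-1}\rho(z)$ thus contracts distances on this ball by a factor $1/2$. If $h_p\le\varepsilon/(4C_0)$, it maps the ball into itself for large $N$. Its fixed point $z^*$ is the unique stationary state of Sec. II. By Eq. (S10), the symmetric part of $J(z^*)$ is positive definite.

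*Linearization.* Equation (2) reads $\dot z=-(K/R_1)\Lambda^{-1}\rho(z)$. Its linearization at $z^*$ is $-(K/R_1)\Lambda^{-1}J(z^*)$. If $\Lambda^{-1}J(z^*)y=\nu y$ with $y\neq0$, then

$$\operatorname{Re}\nu=\frac{\operatorname{Re}\,y^\dagger J(z^*)y}{y^\dagger\Lambda y}>0 .$$

All eigenvalues of the linearization therefore have negative real part. This proves Theorem 3(d). ∎
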